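# Approximation Thresholds for Event Delay Sequence Cover

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsuruta, Shoudai and Takeuchi proved that covering a timestamped database by few event delay sequences of length 3 is NP-complete. We study how well the problem can be approximated for every fixed length $R\ge2$. Suppose that all incidents must be covered and that no interval as long as the maximum delay contains more than $d+1$ incidents. We give a polynomial-time algorithm with ratio $(R/2+15)d^{R-1}$. For $Rd^{R-1}\ge4$, we show that the ratio $(R/2)d^{R-1}-1$ is impossible unless NP $\subseteq$ BPP. For $R=2$ and $d=1$ we obtain the ratio $3/2$, which is optimal under the Unique Games Conjecture and P $\ne$ NP. These results improve the known factor $k$ for the minimum $k$-cover of a string. Finally, for maximizing the cover rate on unrestricted databases, the optimal ratio is $1-1/\mathrm e$ unless P = NP.**

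***Index Terms*—sequential pattern, data screening, string cover, approximation algorithm, hardness of approximation.**

## I. Introduction

A network log is easier to inspect once its routine traffic has been removed. Tsuruta et al. [1] proposed to describe such traffic by a few sequences of $R$ events with bounded delays, and to delete every record that takes part in an occurrence of one of them. They called the selection problem $R$-EC. Their main theorem states that 3-EC is NP-complete, and their screening method is a heuristic. This leaves open how close to the optimum an efficient method can come.

A special case has been studied in string processing. Cole et al. [2] proved that it is NP-hard to cover a string by the fewest words of a given length $k$. Iliopoulos et al. [3] obtained the approximation ratio $k$ through bounded set cover. We know of no earlier ratio $ck$ with $c<1$, and of no earlier hardness factor that grows with $k$.

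The bound of [3] extends to databases. If each record has at most $d$ possible successors and $d$ possible predecessors, then at most $Rd^{R-1}$ patterns cover it, and this number is an approximation ratio. It is not clear that the hardness of set cover carries over, because overlapping patterns constrain each other. For example, the middle letter of $abcde$ is covered by $abc$, $bcd$ and $cde$, and the first and last of these determine the second.

We show that, as $R$ grows, the correct ratio is asymptotically one half of $Rd^{R-1}$, unless NP $\subseteq$ BPP. Table I lists the results. The first four rows concern covering a whole $d$-sparse database (Definition 2) by the fewest patterns. The last row concerns maximizing the cover rate of an arbitrary database. UGC denotes the Unique Games Conjecture.

TABLE I. APPROXIMATION RATIOS FOR FIXED $R\ge 2$

| Case | Achieved | Impossible | Assumption |
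|---|---|---|---|
| $Rd^{R-1}\ge4$ | $(\frac R2+15)d^{R-1}$ | $\frac R2d^{R-1}-1$ | NP $\not\subseteq$ BPP |
| $Rd^{R-1}\ge3$ | $\frac{R+1}2d^{R-1}+O_R(d^{R-2})$ | $\frac R2d^{R-1}-\varepsilon$ | UGC, NP $\not\subseteq$ BPP |
| $R=2$ | $\frac32d+1$ | $\frac32d-\varepsilon$ | UGC, P $\ne$ NP |
| $R=2$, $d=1$ | $\frac32$ | $\frac32-\varepsilon$ | UGC, P $\ne$ NP |
| cover rate | $1-1/\mathrm e$ (greedy) | $1-1/\mathrm e+\varepsilon$ | P $\ne$ NP |

A recent preprint [4] gives a proof of UGC. We keep the assumption visible to show which statements depend on it.

After the definitions, we prove the lower bounds. We then give the algorithms, all of which are deterministic, and apply both to strings.

## II. Preliminaries

An *incident* is a pair $(t,a)$ of a time and an event. A *database* $D$ is a finite set of incidents. The set of events and the maximum delay $T$ are part of the input. We write $[n]=\{1,\dots,n\}$.

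In [1], a pattern consists of $R$ events and $R-1$ delay bounds, each at most $T$. Raising all the bounds to $T$ never loses an occurrence. We therefore identify a pattern with a *word* of $R$ events.

*Definition 1 (Covering):* An incident $(t',a')\ne(t,a)$ is a *successor* of $(t,a)$ if $0\le t'-t\le T$. An *occurrence* of a word $W$ is a sequence of $R$ distinct incidents that spells $W$, each a successor of the previous one. Let $C(z)$ be the set of words that have an occurrence containing the incident $z$. A set $P$ of words *covers* $z$ if $P\cap C(z)\neq\emptyset$. Its *cover rate* is the fraction of $D$ that it covers.

*Definition 2 (Sparse databases):* For an integer $d\ge1$, a database is *$d$-sparse* if every closed interval of length $T$ contains at most $d+1$ incidents.

In a $d$-sparse database, each incident has at most $d$ successors and at most $d$ predecessors. Any string becomes a $d$-sparse database if we place its letters at times $1,2,\dots$ and set $T=d$.

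The problem $R$-EC asks whether at most $K$ words can attain a given cover rate. We consider its two optimization forms.

**MIN-$R$-EC**
INSTANCE: $D$ and $T$ such that no $C(z)$ is empty.
TASK: Find a smallest set of words that covers all of $D$. We denote its size by $\mathrm{opt}(D)$.

**MAX-$R$-EC**
INSTANCE: $D$, $T$ and an integer $K$.
TASK: Find at most $K$ words with the largest cover rate.

Let $\tau$ denote the minimum size of a vertex cover of a hypergraph. We say that vertex cover has *gap $c$* on a class if it is NP-hard, given a member of the class and a number $h\geq1$, to distinguish $\tau\le h$ from $\tau\ge ch$. We use the following known results, in which $k$ and $\varepsilon>0$ are fixed.

- **(H1)** On $k$-partite $k$-uniform hypergraphs with a given partition, vertex cover has gap $\frac k2-1+\frac1{2k}-\varepsilon$ for $k\ge4$. Under UGC it has gap $\frac k2-\varepsilon$ for $k\ge3$ [5].
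- **(H2)** Under UGC, vertex cover on $k$-uniform hypergraphs has gap $k-\varepsilon$ for $k\ge2$ [6].
- **(H3)** Unless P = NP, set cover on a universe $U$ has no polynomial-time $(1-\varepsilon)\ln|U|$-approximation [7].

Vertex weights in (H1) and (H2) are removed by the usual duplication of vertices, which preserves the partition.

## III. Hardness of Event Delay Sequence Cover

### A. Sequences of arbitrary length

*Theorem 1:* Fix $R\ge2$, $d\ge1$ and $\varepsilon>0$, and let $\Delta=Rd^{R-1}$. Assume NP $\not\subseteq$ BPP. If $\Delta\ge4$, then MIN-$R$-EC on $d$-sparse databases has no polynomial-time approximation with ratio
$$\frac\Delta2-1+\frac1{2\Delta}-\varepsilon .$$
Under UGC, the same holds with ratio $\Delta/2-\varepsilon$ for $\Delta\ge3$.

The reduction represents each vertex of a hypergraph by a large random set of words. To decode a cover, we replace sets of unused words by sets with short descriptions, which cannot correlate with the random choice. This is in the spirit of dense model arguments and of the densification of Conlon et al. [8]. The descriptions use the cylinder intersections of Babai et al. [9].

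*Proof:* Let $H=(V,E)$ be a $\Delta$-partite $\Delta$-uniform hypergraph with $E\ne\emptyset$. After adding isolated vertices, every part has the same size $q$, so $1\le\tau\le q$. Fix $0<\eta<1$ and put
$$M=\lceil13\Delta q^2/\eta\rceil,\qquad \kappa=M^\Delta|E|,\qquad n=\kappa RM^2 .$$
We construct in randomized polynomial time a $d$-sparse database $D$ such that, with probability at least $2/3$,
$$\left|\frac{q\cdot\mathrm{opt}(D)}{n^R}-\tau\right|\le\eta. \tag{1}$$
Since $\eta$ is arbitrary, the theorem then follows from (H1).

*Construction.* Let $L=d(R-1)$. A *shape* is a set of $R$ integers that contains $0$ and whose consecutive elements differ by at most $d$. There are exactly $\Delta$ shapes, all contained in $\{-L,\dots,L\}$. Index the parts of $H$ as $V_I$, one for each shape $I$. For an edge $e$, let $e_I$ be its vertex in $V_I$.

For every shape $I$, independently choose a uniformly random map $\lambda_I:[n]^I\to V_I$. Let $\Omega=[n]^{\{-L,\dots,L\}}$, and write $x_I$ for the restriction of $x\in\Omega$ to $I$. For every $x$ such that the vertices $\lambda_I(x_I)$ form an edge, create the block
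$$\#^{L+1}\,(-L,x_{-L})\cdots(0,x_0)\cdots(L,x_L)\,\#^{L+1}.$$
Here each pair $(j,x_j)$ is one event. Concatenate the blocks into a string and set $T=d$. Its length is polynomial in the size of $H$.

For $y\in[n]^I$, let $w(I,y)$ be the word that lists the events $(j,y_j)$ in increasing order of $j\in I$. These words are all different. The center of the block of $x$ is covered by exactly the $\Delta$ words $w(I,x_I)$.

*A property of the random maps.* Let $\mu$ denote the uniform probability measure. A *cylinder intersection* in $[n]^I$ is a set $\bigcap_{j\in I}Z_j$, where membership in $Z_j$ does not depend on coordinate $j$. Call a set *simple* if it is a union of at most $\kappa$ cylinder intersections. For each $I$ there are at most $2^Y$ simple sets, where
$$Y=\kappa Rn^{R-1}=n^R/M^2\ge M.$$
By Hoeffding's inequality, except with probability at most $2\Delta q\,2^Y\mathrm e^{-2Y}<1/3$, we have
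$$\left|\mu\big(B\cap\lambda_I^{-1}(v)\big)-\frac{\mu(B)}q\right|\le\frac1M \tag{2}$$
for all $I$, all $v\in V_I$ and all simple $B\subseteq[n]^I$. We assume (2) from now on.

*Upper bound.* Take a minimum vertex cover and select every $w(I,y)$ for which $\lambda_I(y)$ belongs to it. This covers all centers. By (2) with $B=[n]^I$, it uses at most $\tau(1/q+1/M)n^R$ words.

A position $j\in\{1,\dots,L\}$ of a block lies in the occurrence at positions $j,j+d,\dots,j+L$, which ends in $\#$. Over all blocks and all such $j$, these occurrences spell at most $Ln^{R-1}$ words. Negative positions are symmetric, and the word $\#^R$ covers every $\#$. Since $2L+1\le3\Delta$ and $n\ge M$,
$$\frac{q\cdot\mathrm{opt}(D)}{n^R}\le\tau+\frac{q^2}M+\frac{(2L+1)q}n\le\tau+\eta .$$

*Lower bound.* Let $P$ cover $D$. Put $S_I=\{y:w(I,y)\in P\}$, and for $v\in V_I$ put
$$A_v=\lambda_I^{-1}(v)\setminus S_I .$$
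Call $x\in\Omega$ *bad* if some edge $e$ satisfies $x_I\in A_{e_I}$ for all $I$. No $x$ is bad, since a bad $x$ would have a block with an uncovered center.

We now modify the sets $A_v$ in $\Delta$ steps, one step per shape. Let $b_i$ be the fraction of bad points after step $i$, so that $b_0=0$.

Suppose that step $i$ treats the shape $I$. Let $v\in V_I$ and $y\in[n]^I$. An assignment $\xi$ to the coordinates outside $I$ is a *witness* for $(v,y)$ if some edge $e\ni v$ satisfies
$$(y,\xi)_{I'}\in A_{e_{I'}}\quad\text{for all shapes }I'\ne I. \tag{3}$$
Let $\omega_v(y)$ be the fraction of assignments that are witnesses. The sets $A_v$ with $v\in V_I$ have not been modified yet, so they are disjoint. Hence
$$b_{i-1}=\sum_{v\in V_I}\mathbb E_y\big[\mathbf 1_{A_v}(y)\,\omega_v(y)\big].$$

Draw $k_i=M^{\Delta+1-i}$ assignments independently and uniformly. Let $B_v$ be the set of $y$ such that one of them is a witness for $(v,y)$. The step replaces $A_v$ by the complement of $B_v$, for every $v\in V_I$.

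Each shape $I'\ne I$ misses some coordinate of $I$. So for fixed $\xi$ and $e$, condition (3) defines a cylinder intersection in $y$. Thus $B_v$ is simple.

Let $\ell_i=\sum_{v\in V_I}\mu(A_v\cap B_v)$, where $A_v$ is the set before replacement. A given $y$ lies outside $B_v$ with probability $(1-\omega_v(y))^{k_i}$. Therefore
$$\mathbb E[\ell_i]\le k_ib_{i-1},\qquad
\mathbb E[b_i]\le\sum_{v\in V_I}\mathbb E_y\big[\omega_v(y)(1-\omega_v(y))^{k_i}\big]\le\frac q{k_i}.$$
By Markov's inequality we can fix the drawn assignments so that both $\ell_i\le3k_ib_{i-1}$ and $b_i\le3q/k_i$. Doing this at every step gives $\ell_i\le9q/M$ for all $i$, and $b_\Delta\le3q/M$.

A point of $B_v\cap\lambda_I^{-1}(v)$ lies either in the original $A_v$ or in $S_I$. By (2),
$$\mu(S_I)\ge\sum_{v\in V_I}\left(\frac{\mu(B_v)}q-\frac1M\right)-\frac{9q}M. \tag{4}$$
If $x$ is not bad after the last step, then $\bigcup_I\{v\in V_I:x_I\in B_v\}$ is a vertex cover. Averaging over $x$ gives
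$$\sum_{v\in V}\mu(B_v)\ge(1-b_\Delta)\tau\ge\tau-\frac{3q^2}M .$$
We sum (4) over the shapes and obtain
$$\frac{q|P|}{n^R}\ge\tau-\frac{(3+10\Delta)q^2}M\ge\tau-\eta .$$
This proves (1). ■

### B. Sequences of length two

For $R=2$ we obtain a larger factor by a deterministic reduction. The gain comes from letting the same word appear on both sides of a center.

*Theorem 2:* Fix $d\ge1$ and $\varepsilon>0$. Under UGC, it is NP-hard to approximate MIN-2-EC on $d$-sparse databases within $3d/2-\varepsilon$.

*Proof:* Let $H$ be a $2d$-uniform hypergraph with $\tau\geq1$. By adding isolated vertices, identify its vertex set with $\mathbb F_q$ for a sufficiently large prime $q$. The events are $\#$ and the $n=q^6$ vectors of $\mathbb F_q^6$. The *label* of a word $ab$ of two vectors is the inner product $\langle a,b\rangle$.

We use Lindsey's lemma: for sets $A,B$ of vectors and $v\in\mathbb F_q$,
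$$\Big|\,|\{(a,b)\in A\times B:\langle a,b\rangle=v\}|-|A||B|/q\,\Big|\le n^{3/2}. \tag{5}$$
To see this, expand the count in additive characters. For each nontrivial character $\chi$, the matrix $(\chi(\langle a,b\rangle))_{a,b}$ has orthogonal rows of norm $\sqrt n$. Its sum over $A\times B$ therefore has modulus at most $\sqrt{n|A||B|}$.

Create the block
$$\#^{d+1}a_1\cdots a_d\,b\,c_1\cdots c_d\,\#^{d+1}$$
whenever the labels of the $2d$ words $a_ib$ and $bc_i$ form an edge. Concatenate the blocks and set $T=d$. The center $b$ is covered by exactly these $2d$ words.

The words with labels in a minimum vertex cover handle all centers. The $2n+1$ words containing $\#$ handle all other incidents. By (5),
$$q\cdot\mathrm{opt}(D)/n^2\le\tau+2/q .$$

Conversely, let $P$ cover $D$. For a vector $b$, define
$$\mathrm{In}(b)=\{\langle a,b\rangle:ab\notin P\},\qquad \mathrm{Out}(b)=\{\langle b,c\rangle:bc\notin P\}.$$
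Their intersection contains no edge, since otherwise some block would have an uncovered center. So the intersection has at most $q-\tau$ elements.

Let $i_v$, $o_v$ and $s_v$ be the fractions of vectors $b$ for which $v$ lies in $\mathrm{In}(b)$, in $\mathrm{Out}(b)$, and in both. Then $\sum_vs_v\le q-\tau$ and $i_v+o_v\le1+s_v$. It follows that
$$\sum_vi_vo_v\le\sum_v\frac{(1+s_v)^2}4\le\sum_v\frac{1+3s_v}4\le q-\frac{3\tau}4 .$$
A word $ab\notin P$ with label $v$ has $v\in\mathrm{Out}(a)$ and $v\in\mathrm{In}(b)$. By (5) there are at most $i_vo_vn^2/q+n^{3/2}$ such words. Summing over $v$ gives
$$q|P|/n^2\ge3\tau/4-1/q .$$
Thus the reduction preserves three quarters of the gap, up to an error that vanishes as $q$ grows. Apply (H2) with $k=2d$. ■

For $d\ge2$, the recent NP-hardness result of Karthik C. S. and Minzer [10] can replace (H2), and UGC is then not needed.

### C. The cover rate

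*Theorem 3:* For every fixed $R\ge2$, MAX-$R$-EC has a polynomial-time $(1-1/\mathrm e)$-approximation. Unless P = NP, it has no polynomial-time $(1-1/\mathrm e+\varepsilon)$-approximation for any $\varepsilon>0$.

*Proof:* There are polynomially many words, so the greedy algorithm for maximum coverage gives the first statement (see [11]).

Suppose that some algorithm has ratio $1-1/\mathrm e+\varepsilon$, where $0<\varepsilon<1/\mathrm e$. We call it repeatedly to approximate set cover, following the iteration used by Feige [11] and by Guha and Khuller [12]. Consider $m$ sets over a universe $U$. By trying all values, we may assume that the optimum $K\le m$ is known. Let $U'\neq\emptyset$ be the part of $U$ not yet covered, and let $p$ be the least prime with $p\ge4Rm/\varepsilon$.

The events are the $m$ sets and the $p^2$ points of $\mathbb F_p^2$. Create one block for every $u\in U'$ and each of the $p^2$ nonvertical lines. The block lists $R-1$ copies of each set containing $u$, followed by the $p$ points of the line. Use unit time steps inside a block, set $T=Rm+p$, and place the blocks more than $T$ apart. Allow $Kp^2$ words.

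There are $Z=p^3|U'|$ incidents whose event is a point. All of them are covered by the words $S^{R-1}c$, where $S$ ranges over an optimal set cover and $c$ over the points. Hence the algorithm covers at least $(1-1/\mathrm e+\varepsilon)Z$ incidents.

At most $Rmp^2|U'|\le\varepsilon Z/4$ incidents have a set as their event. A word with two or more point letters occurs in at most $|U'|$ blocks, since no block repeats a point and two points determine a line. The selected words of this kind therefore cover at most $Kp^2R|U'|\le\varepsilon Z/4$ point incidents.

Any other selected word that covers a point $c$ begins with a set $S$, and it covers $c$ only in blocks with $u\in S$. Assign $S$ to $c$. Let $k_c$ be the number of sets assigned to $c$, and let $f_c$ be the fraction of $U'$ that they cover. For each $u$, the point $c$ occurs in exactly $p$ blocks. Averaging over $c$, we get
$$\mathbb E[k_c]\le K,\qquad \mathbb E[1-f_c]\le1/\mathrm e-\varepsilon/2 .$$

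Define $\gamma>1$ by $\mathrm e^{-\gamma}=1/\mathrm e-\varepsilon/4$. By convexity, $\mathbb E[\mathrm e^{-\gamma k_c/K}]\ge \mathrm e^{-\gamma}$. So some point $c$ satisfies
$$1-f_c\le \mathrm e^{-\gamma k_c/K}-\varepsilon/4 .$$
In particular, $f_c>0$ and $k_c\le(K/\gamma)\ln(4/\varepsilon)$. Add the sets assigned to $c$ to the solution, update $U'$, and repeat.

Each round multiplies $|U'|$ by at most $\mathrm e^{-\gamma k_c/K}$. The rounds before the last thus use at most $(K/\gamma)\ln|U|$ sets. The total is at most $(K/\gamma)(\ln|U|+\ln(4/\varepsilon))$. Since $\gamma>1$, and bounded universes can be solved exactly, (H3) gives P = NP. ■

The three lower bounds also hold for the corresponding forms of the wildcard problem $R$-EPC of [1], when the length of event strings is part of the input. Encode each event as one binary string of a common length $k$, and set the minimum pattern size of [1] to $k(k+1)$. This excludes all wildcards.

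## IV. Approximation Algorithms for MIN-$R$-EC

### A. A threshold rounding method

We use the linear program
$$\min\sum_Wx_W\quad\text{subject to}\quad\sum_{W\in C(z)}x_W\ge1\ \ (z\in D),\qquad x\ge0. \tag{6}$$
Lovász [13] rounded this program on $k$-partite hypergraphs with correlated thresholds and obtained the ratio $k/2$. Guruswami and Sandeep [14] approached that ratio for a hypergraph Turán problem by using a random coloring. Our instances have no given partition, so we derive the thresholds from the overlaps of words.

The *windows* of a string of length $2R-1$ are its factors $W_1,\dots,W_R$ of length $R$, from left to right.

*Definition 3 (Alternating sets):* Let $\mathcal W$ be a set of words and let $\rho\ge(R+1)/2$. A random subset $J\subseteq\mathcal W$ is *$\rho$-alternating* if, for every string of length $2R-1$,

(a) $J$ never contains both $W_i$ and $W_{i+1}$, and

(b) the expected size of $(\{W_1,\dots,W_R\}\cap\mathcal W)\setminus J$ is at most $\rho$.

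Equal windows are counted once in (b).

**Algorithm** ROUND;
**Input:** a $d$-sparse database $D$, the distribution of a $\rho$-alternating set $J\subseteq\mathcal W$, and a number $g$ with $|C(z)\setminus\mathcal W|\le g$ for all $z$;

1) Compute an optimal solution $x$ of (6). Let $\Lambda:=\rho d^{R-1}+g$ and $\beta_W:=\Pr[W\in J]$.
2) Draw $J$, and independently draw $u$ uniformly from $[0,1]$.
3) Let $X_W:=(1-u)\mathbf 1[W\in J]+u(1-\beta_W)$.
4) Output $P:=\{W:\Lambda x_W\ge X_W\}$.

*Lemma 1:* The output always covers $D$, and $\mathbb E|P|\le\Lambda\cdot\mathrm{opt}(D)$.

*Proof:* With probability $\beta_W$, the threshold $X_W$ is uniform on $[1-\beta_W,1]$. Otherwise it is uniform on $[0,1-\beta_W]$. So it is uniform on $[0,1]$, and $\Pr[W\in P]\le\Lambda x_W$. This bounds $\mathbb E|P|$.

Now fix $J$ and $u$. For any string of length $2R-1$, Definition 3 shows that the sum of $X_W$ over its distinct windows in $\mathcal W$ is at most
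$$(1-u)\lceil R/2\rceil+u\rho\le\rho .$$

Starting at an incident $z$, take $R-1$ steps, each to a uniformly random successor. Independently, take $R-1$ steps from $z$ to uniformly random predecessors. Read the events as a string of length $2R-1$ centered at $z$, and pad it arbitrarily if a walk cannot continue. Each word of $C(z)$ is a window of this string with probability at least $d^{-(R-1)}$. The thresholds are nonnegative, so taking expectations gives
$$\sum_{W\in C(z)\cap\mathcal W}X_W\le\rho d^{R-1}.$$
Hence $\sum_{W\in C(z)}X_W\le\Lambda\le\sum_{W\in C(z)}\Lambda x_W$, and some word of $C(z)$ is selected. ■

### B. Construction of alternating sets

Both constructions use the position of a randomly least factor, as in the minimizers of Schleimer et al. [15]. Using the parity of an extremal position to build independent sets is familiar from shift graphs and de Bruijn graphs (see [16], [17]).

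*Lemma 2:* The words with $R$ distinct letters have an $(R+1)/2$-alternating subset.

*Proof:* Choose a uniformly random order of the events and an independent random bit for each event. Color a string of $R-1$ distinct letters by the position of its least letter plus the bit of that letter, modulo 2. Put $W$ in $J$ if its prefix of length $R-1$ has color 0 and its suffix of length $R-1$ has color 1. Condition (a) holds because the suffix of $W_i$ is the prefix of $W_{i+1}$.

With probability $(R-2)/R$, the least letter of $W$ is at neither end. The two colors are then opposite and uniform. Otherwise they are independent and uniform. Thus
$$\beta_W=\frac{R-2}{2R}+\frac1{2R}=\frac{R-1}{2R},$$
and $R(1-\beta_W)=(R+1)/2$, which gives (b). ■

Words with repeated letters require more care. We order long factors instead of letters, and we give priority to the ends of periodic stretches. This priority rule comes from the synchronizing sets of Kempa and Kociumaka [18].

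*Lemma 3:* For $R\ge30$, the set of all words has an $(R/2+13)$-alternating subset.

*Proof:* Let $p$ be the largest even integer with $p\le R/6$. Put $m=p+1$ and $\ell=R-p$. Then $m$ is odd and $m>R/6-1\ge2R/15$. Call a string *periodic* if it has a period at most $p$. We need the following standard fact.

(F) If two periodic factors of a string $y$ overlap in at least $2p$ positions, then their union is periodic.

To prove it, assume that neither factor contains the other. Let the left one have period $r\le p$ and the right one period $r'\le p$. The period $r$ extends to each further position $i$ in turn, because $y_i=y_{i-r'}=y_{i-r'-r}=y_{i-r}$.

A *gram* is a string of length $\ell$. A word contains grams at positions $1,\dots,m$. A nonperiodic gram is a *right boundary* if its prefix of length $\ell-1$ is periodic, and a *left boundary* if its suffix of length $\ell-1$ is periodic.

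Order all grams uniformly at random, subject to the condition that the boundaries come first. Let $\alpha(W)$ be the leftmost position of the least gram in $W$, and let
$$J=\{W:\alpha(W)\text{ is even}\}.$$
For consecutive windows we have
$$\alpha(W_i)>1\ \Longrightarrow\ \alpha(W_{i+1})\in\{\alpha(W_i)-1,\ m\}. \tag{7}$$
Since $m$ is odd, condition (a) follows.

For (b), fix a string of length $2R-1$. Let $N$ be the number of distinct windows outside $J$. Let $A$ be the number of distinct windows with $\alpha=1$, and let $B$ be the number of indices $i$ with $\alpha(W_i)=m$.

Choose one index for each of the $N$ windows. At most $1+A+B$ chosen indices $i$ satisfy $i=R$, $\alpha(W_i)=1$ or $\alpha(W_{i+1})=m$. For every other chosen index, (7) gives $W_{i+1}\in J$. Therefore $N+(N-1-A-B)\le R$, that is,
$$N\le(R+1+A+B)/2. \tag{8}$$
We bound $A+B$ by dividing the windows into three types. The types do not depend on the random order.

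*Windows containing a boundary.* Such a window $W_i$ contributes to $A$ only if a boundary starts at position $i$, and to $B$ only if one starts at position $i+p$.

Two right boundaries start at least $\ell-2p\ge R/2$ positions apart. Otherwise their periodic prefixes would overlap in at least $2p$ positions, and (F) would make the first gram periodic. The same holds for left boundaries by symmetry. So at most four boundaries start in any $R$ consecutive positions. This type contributes at most 8.

*Windows containing a periodic gram but no boundary.* A gram at a position adjacent to a periodic gram is periodic or a boundary. So all grams of the window are periodic, and by (F) the window is periodic. Its last gram then also occurs earlier in it, so $\alpha\ne m$.

Suppose that two such windows have $\alpha=1$ and start at most $R/2$ positions apart. By (F), their union has a period $r\le p$. Each window contains $r$ consecutive grams, and hence every gram of the union. The two windows thus begin with the same least gram. They also share the period $r$, so they are equal. This type contributes at most 2.

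*Windows containing neither.* Two equal grams at distance at most $p$ would be periodic, so the $m$ grams of the window are distinct. Each is least with probability $1/m$. The expected contribution of this type is at most $2R/m<15$.

Hence $\mathbb E[A+B]\le25$, and (8) gives $\mathbb E[N]\le R/2+13$. ■

*Theorem 4:* For every fixed $R\ge2$, MIN-$R$-EC on $d$-sparse databases has a deterministic polynomial-time approximation with ratio
$$\min\left\{Rd^{R-1},\ \Big(\frac R2+15\Big)d^{R-1},\ \frac{R+1}2d^{R-1}+(R-1)^R(4Rd)^{R-2}\right\}.$$

*Proof:* The empty set is $R$-alternating in the set of all words, so Lemma 1 gives the first bound. The first bound implies the second for $R<30$. For $R\ge30$, the second follows from Lemmas 1 and 3 with $g=0$.

For the third bound we use Lemma 2. A word of $C(z)$ with a repeated letter consists of the event of $z$ and at most $R-2$ other events. These belong to incidents within time $(R-1)T$ of $z$, and there are at most $4Rd$ such incidents. So we may take $g=(R-1)^R(4Rd)^{R-2}$.

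It remains to remove the randomness. We keep the numbers $\beta_W$ fixed. The expected output size given $u$ is a step function of $u$ with at most two breakpoints per word, so we can choose a best $u$. Whether $W$ is selected then depends only on whether $W\in J$.

Next we fix the random order from its least element upward, together with any bits, by the method of conditional expectations. In Lemma 2, the conditional probability of $W\in J$ is computed by enumerating the orders and bits of its $R$ letters. In Lemma 3, either the least gram of $W$ is already determined, or it is uniform among the distinct grams of the highest priority class present in $W$. Every outcome is a cover by Lemma 1. ■

For $R=3$, the case treated in [1], Theorem 4 gives $2d^2+O(d)$. For $R=2$ it gives $3d/2+1$, which is within an additive 1 of Theorem 2.

### C. A majority method

For $R=2$, the additive 1 is caused by words of the form $bb$. When $d=1$ we can remove it. We strengthen (6) by the disjunctive formulation of Balas [19], applied separately at each event.

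*Theorem 5:* MIN-2-EC on 1-sparse databases has a deterministic polynomial-time $3/2$-approximation.

*Proof:* For each event $b$ and each $s\in\{0,1\}$, introduce a variable $y_{b,s}$ and variables $x_W^{b,s}$ for the words $W$ containing $b$. Minimize $\sum_Wx_W$ subject to
$$y_{b,0}+y_{b,1}=1,\qquad x_W^{b,0}+x_W^{b,1}=x_W,\qquad 0\le x_W^{b,s}\le y_{b,s},$$
$$x_{bb}^{b,s}=s\,y_{b,s},\qquad \sum_{W\in C(z)}x_W^{b,s}\ge y_{b,s}\quad\text{for every $z$ with event $b$}.$$
Every cover gives an integral solution, with $y_{b,1}=1$ exactly when it contains $bb$. So the value of this program is at most $\mathrm{opt}(D)$. Fix an optimal solution.

A *sample at $b$* is drawn as follows. Choose $s$ with probability $y_{b,s}$, put $u=x^{b,s}/y_{b,s}$, and choose $\theta$ uniformly from $(0,1)$. Take each word $ab$ with $u_{ab}\ge\theta$ and each word $bc$ with $u_{bc}\ge1-\theta$. The two rules agree on $bb$, since $u_{bb}\in\{0,1\}$. Each word $W$ containing $b$ is taken with probability $x_W$.

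If $z$ has event $b$, then $C(z)$ is a single word or a pair $\{ab,bc\}$. Its $u$-values sum to at least 1, so every sample at $b$ covers $z$.

For every $b$, independently draw three samples and keep the words that appear in at least two. Since $|C(z)|\le2$, the kept words still cover every incident with event $b$. Output all kept words.

A word with $x_W=x$ is kept at one of its events with probability $f=3x^2-2x^3$. It is therefore output with probability at most $1-(1-f)^2$. Substituting $v=2x-1\in[-1,1]$ gives
$$1-(1-f)^2=x\cdot\frac{12-v^2(9-5v-v^2+v^3)}8\le\frac32x .$$
The expected output size is thus at most $\frac32\mathrm{opt}(D)$.

The choices at different events are independent, and each has polynomially many outcomes with computable probabilities. The method of conditional expectations makes the algorithm deterministic. ■

## V. Application to Covers of Strings

A *$k$-cover* of a string is a set of words of length $k$ whose occurrences as factors contain every position. Finding a smallest one is MIN-$k$-EC with times $1,2,\dots$ and $T=1$. The alphabet is part of the input.

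*Corollary 1:* The minimum $k$-cover problem has the following properties.

(a) It has a polynomial-time approximation with ratio $\min\{k,\ k/2+15\}$, even when $k$ is part of the input.

(b) For fixed $k\ge4$ and $\varepsilon>0$, it has no polynomial-time approximation with ratio $k/2-1+1/(2k)-\varepsilon$, unless NP $\subseteq$ BPP.

(c) For $k=2$ it has a polynomial-time $3/2$-approximation. Under UGC, every smaller constant ratio is NP-hard.

*Proof:* For $d=1$, the databases built in Theorems 1 and 2 are strings with $T=1$. Together with Theorem 5, this gives (b) and (c).

For (a), use the first two bounds of Theorem 4. Those algorithms need only the words and grams that occur in the input string, and the relative order of these grams. Their running time is therefore polynomial in the length of the string for all $k$. ■

## VI. Conclusions

We have strengthened the NP-completeness of 3-EC to approximation thresholds. Unless NP $\subseteq$ BPP, the best ratio for covering a whole $d$-sparse database is $(\frac12+O(1/R))Rd^{R-1}$, uniformly in $d$. For strings this determines the ratio up to an additive constant. Under UGC and P $\ne$ NP, the threshold for strings and words of length two is exactly $3/2$. For the cover rate on unrestricted databases, the greedy ratio is optimal unless P = NP.

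The exact threshold of MIN-$R$-EC for a fixed $R\ge3$ remains open. For $R=3$ and $d\ge2$, our bounds are $\frac32d^2-1$ and $2d^2+O(d)$. It would also be useful to make the reduction of Theorem 1 deterministic.
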